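\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A central limit theorem for the projected stochastic subgradient method on almost every convex problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an arbitrary convex problem and almost every linear perturbation of its objective, we prove that the projected stochastic subgradient method with step sizes $c/t$ follows a linear recursion, up to an error of $o(1/\sqrt t)$. The method is not modified, and no smoothness, active manifold or semialgebraic structure is assumed. Consequently the averaged iterates are asymptotically normal. With weights $t+1$, their mean squared error is within a factor $4/3$ of the statistical optimum for the instance. With uniform weights, the factor tends to $1$ as $c$ grows. In contrast, for every regular schedule that decays more slowly than $1/t$, there is a problem on which averaging loses the $O(1/t)$ rate for almost every perturbation. This answers a question of Lacoste-Julien, Schmidt and Bach on larger step sizes.
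\end{abstract}

\section{Introduction}

Let $K\subset\R^d$ be closed and convex, and let $f:K\to\R$ be convex and lower semicontinuous. We assume that $f$ is strongly convex or that $K$ is bounded. Given a \emph{tilt} $v\in\R^d$, we wish to minimize $f_v=f-\ip{v}{\cdot}$ on $K$. The conjugate $F(v)=-\min_K f_v$ is finite and convex. By Alexandrov's theorem, for almost every $v$ there are a vector $w^\ast$ and a symmetric matrix $D\succcurlyeq0$ such that
\begin{equation}\label{eq:alex}
F(v+x)=F(v)+\ip{w^\ast}{x}+\tfrac12\ip{x}{Dx}+o(\|x\|^2).
\end{equation}
Then $w^\ast$ is the unique minimizer of $f_v$. For a smooth unconstrained problem, $D$ is the inverse Hessian at $w^\ast$. Kinks and constraints can make it singular. We write $D^+$ for its pseudo-inverse and $P$ for the orthogonal projector on its range.

Starting from a fixed $w_0\in K$, the method is
\begin{equation}\label{eq:update}
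w_t=\Pi_K(w_{t-1}-\gamma_tg_t),
\end{equation}
with $\Pi_K$ the Euclidean projection. Our assumptions, for some filtration $(\mathcal F_t)$, are:
\begin{itemize}
\item[(a)] $g_t$ is $\mathcal F_t$-measurable, and $\E(g_t|\mathcal F_{t-1})\in\partial f_v(w_{t-1})$, subgradients being taken relative to $K$;
\item[(b)] $\E\|g_t\|^4\leqslant B^4$;
\item[(c)] $\ip{s}{w-w^\ast}\geqslant\mu\|w-w^\ast\|^2$ for all $w\in K$ and $s\in\partial f_v(w)$, where $\mu>0$.
\end{itemize}
Condition (c) holds if $f$ is $\mu$-strongly convex. If $K$ is bounded, it holds for some $\mu>0$ whenever \eqref{eq:alex} does. Indeed, $F$ is then Lipschitz, so it lies below a paraboloid tangent at $v$, and $f_v$ grows quadratically by conjugation. Conversely, (c) gives $\|w-w^\ast\|\leqslant\|x\|/\mu$ for $w\in\partial F(v+x)$. It therefore implies $D\preccurlyeq I/\mu$ and $f_v(w)-f_v(w^\ast)\geqslant\frac\mu2\|w-w^\ast\|^2$.

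Except in Section~\ref{sec:large}, the step sizes are $\gamma_t=c/(t+t_0)$, with $t_0\geqslant0$ and $c\mu>1/2$. Let $\xi_t=g_t-\E(g_t|\mathcal F_{t-1})$. We compare \eqref{eq:update} with the linear recursion driven by the same noise,
\begin{equation}\label{eq:linear}
\zeta_0=0,\qquad \zeta_t=\zeta_{t-1}-\gamma_t(D^+\zeta_{t-1}+P\xi_t).
\end{equation}
The main result, Theorem~\ref{thm:main}, is that $\E\|w_t-w^\ast-\zeta_t\|^2=o(1/t)$ for all $v$ outside a null set that depends only on $f$ and $K$.

\section{Motivating example}\label{sec:example}

Let $f(w)=\E\ell(z,w)$, where each $\ell(z,\cdot)$ is convex on $\R^d$ and its subgradients satisfy $\|\ell'(z,w)\|\leqslant L(z)+C\|w\|$ with $\E L(z)^4<\infty$. Independent observations $z_t$ give $g_t=\ell'(z_t,w_{t-1})-v$. Condition (b) is immediate for bounded $K$. For the unconstrained support vector machine with features in $L^4$, it follows from the Minkowski argument of \cite[Appendix A]{lsb}, applied in $L^4$. In that model, a tilt amounts to moving the center of the regularizer.

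Let $\Sigma$ be the covariance matrix of $P\ell'(z,w^\ast)$. Although the noise may be discontinuous at $w^\ast$, we show in Appendix~\ref{sec:noise} that
\begin{itemize}
\item[(d)] $P\,\E(\xi_t\xi_t^\top|\mathcal F_{t-1})\,P\to\Sigma$ in probability.
\end{itemize}
We also show there that $D\Sigma D$ is the efficiency bound for estimating $w^\ast$ from the observations, whatever the computational cost. The benchmark for the mean squared error is thus $\tr(D\Sigma D)/t$. It can be arbitrarily smaller than the worst-case bound of order $B^2/(\mu^2t)$.

For smooth problems, this benchmark is attained by averaging with steps $t^{-\alpha}$, $\alpha\in(1/2,1)$. Lacoste-Julien, Schmidt and Bach~\cite{lsb} obtained the worst-case rate for non-smooth problems with weights $t+1$, and asked whether larger steps bring a similar improvement there.

\section{Convergence analysis}

Fix $v$ satisfying \eqref{eq:alex}. After replacing $f$ by $f_v$ and translating, we may assume that $v=0$, $w^\ast=0$ and $F(0)=0$, so that $F\geqslant0$. In the probabilistic estimates, $C$ may depend on the problem and the step sizes, but not on time. We use Chung's lemma~\cite{chung}: if $0\leqslant a_t\leqslant(1-\frac{\kappa}{t+t_0})a_{t-1}+O(t^{-\alpha-1})$ with $\kappa>\alpha>0$, then $a_t=O(t^{-\alpha})$, and the same holds with $o$ in place of $O$.

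Since the projection is non-expansive,
\[
\|w_t\|^4\leqslant\|w_{t-1}\|^4-4\gamma_t\|w_{t-1}\|^2\ip{g_t}{w_{t-1}}+8\gamma_t^2\|w_{t-1}\|^2\|g_t\|^2+3\gamma_t^4\|g_t\|^4.
\]
For any $\mu'<\mu$, (a)--(c) and Young's inequality give $\E\|w_t\|^4\leqslant(1-4\mu'\gamma_t)\E\|w_{t-1}\|^4+C\gamma_t^3$. Hence
\begin{equation}\label{eq:moment}
\E\|w_t\|^4\leqslant C/t^2.
\end{equation}

We next absorb the projection into the subgradient. Set $y_0=w_0$, $y_t=w_{t-1}-\gamma_tg_t$, and
\[
s_t=\E(g_{t+1}|\mathcal F_t)+(y_t-w_t)/\gamma_{t+1}.
\]
The vector $y_t-w_t$ is normal to $K$ at $w_t$ and has norm at most $\gamma_t\|g_t\|$. Therefore
\begin{equation}\label{eq:y}
w_t\in\partial F(s_t),\qquad \E\|s_t\|^4\leqslant C,\qquad y_{t+1}=y_t-\gamma_{t+1}(s_t+\xi_{t+1}).
\end{equation}
Let $e_t=\ip{s_t}{w_t}\geqslant f(w_t)-f(0)\geqslant0$. Expanding $\|y_{t+1}\|^2$ gives $2\gamma_{t+1}\E e_t\leqslant\E\|y_t\|^2-\E\|y_{t+1}\|^2+C/t^2$, and so
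\begin{equation}\label{eq:energy}
\sum_{t/2\leqslant j<t}\E e_j\leqslant C.
\end{equation}
For $i>j$, the usual subgradient inequality with comparison point $w_j$ gives
\[
\E\|w_i-w_j\|^2\leqslant\E\|w_{i-1}-w_j\|^2+2\gamma_i\E e_j+\gamma_i^2B^2.
\]
Summing, we obtain for $1\leqslant j<t$
\begin{equation}\label{eq:increment}
\E\|w_t-w_j\|^2\leqslant C\,\frac{t-j}{j}\Big(\E e_j+\frac1j\Big).
\end{equation}
Finally, summation by parts in \eqref{eq:y} yields
\begin{equation}\label{eq:abel}
c\sum_{i=j}^{t-1}(s_i+\xi_{i+1})=(j+t_0)(y_j-y_t)+\sum_{i=j}^{t-1}(y_i-y_t).
\end{equation}

\subsection{Classical analysis}\label{sec:classical}

Let $R_t=\sum_{j<t}(y_j-Ds_j)$ be the accumulated linearization error. We first check that the main result follows from
\begin{equation}\label{eq:R}
\E\|R_t\|^2=o(t).
\end{equation}

For the component in the range of $D$, put $\delta_t=Py_t-\zeta_t-\gamma_tD^+R_t$. Since $Ps_{t-1}=D^+(y_{t-1}-R_t+R_{t-1})$, we have
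\[
\delta_t=(I-\gamma_tD^+)\delta_{t-1}+\big[\gamma_{t-1}(I-\gamma_tD^+)-\gamma_tI\big]D^+R_{t-1}.
\]
The bracket is $O(t^{-2})$, and $D^+\succcurlyeq\mu I$ on the range of $D$. Chung's lemma gives $\|\delta_t\|_{L^2}=o(t^{-1/2})$, and thus $\E\|Pw_t-\zeta_t\|^2=o(1/t)$.

For the other component, fix $n\geqslant1$. By \eqref{eq:energy}, one of the intervals $J=\{j:2^{-i-1}t<t-j\leqslant2^{-i}t\}$, $n\leqslant i<2n$, satisfies $\sum_{j\in J}\E e_j\leqslant C/n$. By \eqref{eq:increment}, the mean squared distance from $w_t$ to the average of $(w_j)_{j\in J}$ is at most $C/(nt)$. By \eqref{eq:R}, the image of that average under $I-P$ is $o(t^{-1/2})$ in $L^2$. As $n$ is arbitrary, $\E\|(I-P)w_t\|^2=o(1/t)$.

In the smooth unconstrained case, \eqref{eq:R} is obtained term by term from Taylor's formula, because $s_t\to0$. In general $s_t$ remains of order one, so \eqref{eq:alex} says nothing about the pair $(s_t,w_t)$. Averaging over $m$ consecutive steps brings $s_t$ down to order $m^{-1/2}$. For fixed $m$ this is still far larger than the accuracy $o(t^{-1/2})$ that we need, and the averaged pair need not lie on the graph of $\partial F$.

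\subsection{New analysis}\label{sec:new}

By \eqref{eq:energy}, the subgradients spend most of their time in sublevel sets of $F$ of height $O(1/t)$. These sets may be very elongated and need not shrink to a point. We show that, for almost every tilt, their central parts consist mostly of points where $F$ is well behaved. We then move each short average of subgradients to such a point.

\paragraph{Typical tilts.}
In this paragraph $v$ varies. Where $F$ is differentiable, write
\[
b(s,p)=F(p)-F(s)-\ip{\nabla F(s)}{p-s},\qquad Z(s)=\{p:b(s,p)=0\}.
\]
The set $Z(s)=\partial f(\nabla F(s))$ is closed and convex, and $F$ is affine on it. We use the following theorem of Drusvyatskiy and Lewis~\cite{dl}, which rests on a result of Larman~\cite{larman}: \emph{for a proper convex function $f$ and almost every $s$, if $w$ minimizes $f-\ip{s}{\cdot}$, then $s$ lies in the relative interior of $\partial f(w)$.}

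Call a compact set $E$ \emph{regular} if the following hold.
\begin{itemize}
\item[(E1)] $b(s,s+x)=\frac12\ip{x}{D(s)x}+o(\|x\|^2)$ uniformly in $s\in E$, with $D(\cdot)$ continuous on $E$.
\item[(E2)] For every $p$, the function $s\mapsto\dist(p,Z(s))$ is continuous on $E$.
\item[(E3)] There is $r_0>0$ such that $s+r_0\frac{s-p}{\|s-p\|}\in Z(s)$ for all $s\in E$ and $p\in Z(s)\setminus\{s\}$.
\end{itemize}
Countably many regular sets cover almost all of $\R^d$. For (E1), use the theorems of Alexandrov, Egorov and Lusin. For (E2), the distance is lower semicontinuous in $s$ and $1$-Lipschitz in $p$, so it suffices to apply Lusin's theorem for rational $p$. By the theorem just quoted, almost every $s$ satisfies the condition in (E3) with $r_0=1/n$ for some $n$. Within a compact set satisfying (E1), the set where this condition fails is the projection of a $\sigma$-compact set, and so it is measurable.

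For a height $h>0$, a radius $r>0$ and an integer $A\geqslant2$, define the convex bodies
\begin{align*}
S(v,h)&=\{\tau:\|\tau\|\leqslant r,\ b(v,v+\tau)\leqslant h\},\\
M(v,h)&=\{\tau:\|\tau\|\leqslant r,\ F(v+\tau)+F(v-\tau)-2F(v)\leqslant h\},\\
U_A(v,h)&=(1-1/A)S(v,h)\cap\big(-AS(v,h)\big).
\end{align*}
The symmetric body $M$ is defined at every point. Convexity gives $M(v,\kappa h)\subset\kappa M(v,h)$ for $\kappa\geqslant1$, and
\begin{equation}\label{eq:sandwich}
M\subset S\cap(-S)\subset2M,\qquad \tfrac12M\subset U_A\subset2AM.
\end{equation}
We say that $v$ is \emph{typical} if it belongs to a regular set $E$ such that, for every integer $A\geqslant2$,
\begin{equation}\label{eq:typical}
\liminf_{r\to0}\ \limsup_{h\to0}\ \frac{|(v+U_A(v,h))\setminus E|}{|U_A(v,h)|}=0,
\end{equation}
where $|\cdot|$ denotes volume.

\begin{lemma}\label{lem:density}
Almost every $v$ is typical.
\end{lemma}

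\begin{proof}
Fix $E$, $A$ and $r$. We first show that, for $v\in E$ and $s\in v+U_A(v,h)$,
\begin{equation}\label{eq:compare}
M(v,h)\subset2A\,M(s,h),\qquad M(s,h)\subset6A\,M(v,h).
\end{equation}
The functions $F$ and $b(v,\cdot)\geqslant0$ have the same second differences. If $\tau\in M(v,h)$, then $s-v\pm\tau/A\in S(v,h)$. Hence $\tau/A\in M(s,2h)$, which gives the first inclusion. If $\tau\in M(s,h)$, then $b(v,s+\tau)+b(v,s-\tau)\leqslant3h$. The points $v\pm\tau/(A+1)$ are convex combinations of $s\pm\tau$ and $v-(s-v)/A$, with weights $1/(A+1)$ and $A/(A+1)$. Since $b(v,\cdot)\leqslant h$ at the last point, $\tau/(A+1)\in M(v,3h)$. This gives the second inclusion.

Let $\varepsilon>0$, and let $\Omega_r$ be the set of $v\in E$ for which the ratio in \eqref{eq:typical} exceeds $\varepsilon$ at some height $h_v\leqslant1$. Go through the classes $h_v\in(2^{-i-1},2^{-i}]$ for $i=0,1,\dots$. In each class, select a maximal family of sets $v+U_A(v,h_v)$ that are disjoint from one another and from those already selected.

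The set attached to any $v'\in\Omega_r$ meets, at some point $s$, a selected set attached to a $v$ with $h_{v'}\leqslant2h_v$. By \eqref{eq:compare},
\[
M(v',h_{v'})\subset2A\,M(s,h_{v'})\subset4A\,M(s,h_v)\subset24A^2M(v,h_v).
\]
By \eqref{eq:sandwich}, it follows that $v'-v\in50A^3M(v,h_v)\subset100A^3U_A(v,h_v)$. The selected sets are disjoint and lie in the $r$-neighborhood $E_r$ of $E$. So the outer measure of $\Omega_r$ is at most $(100A^3)^d\varepsilon^{-1}|E_r\setminus E|$, which tends to $0$ with $r$ because $E$ is compact. The points that belong to $\Omega_r$ for all small $r$ therefore form a null set. Take the union over countably many $\varepsilon$, $A$ and $E$.
\end{proof}

\paragraph{One window.}
From now on $v$ is typical, $E$ is as in \eqref{eq:typical}, and we normalize as before. We drop the arguments of $S$, $M$ and $U_A$, which are taken at $v=0$, and write $q(x)=\frac12\ip{x}{Dx}$.

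A \emph{window} of length $m$ is a list of $m$ pairs $(s_j,w_j)$ with $w_j\in\partial F(s_j)$. We denote by $\bar s$, $\bar w$ and $e$ the means of $s_j$, $w_j$ and $\ip{s_j}{w_j}$. From $F\geqslant F(0)=0$ and the subgradient inequality,
\begin{equation}\label{eq:window}
0\leqslant F(s_j)\leqslant\ip{s_j}{w_j},\qquad F(\bar s)\leqslant e,\qquad \ip{\bar w}{p}\leqslant F(p)+e\quad\text{for all }p.
\end{equation}

\begin{lemma}\label{lem:window}
Assume $D\preccurlyeq I/2$, and let $A\geqslant1$ and $\theta\in(0,1/4]$. There are arbitrarily small $r>0$ with the following property. For all $m$ and $C_0$, if $h$ is small enough and a window of length $m$ satisfies
\begin{equation}\label{eq:good}
e\leqslant h/8,\quad\|\bar s\|\leqslant r/2,\quad-\bar s\in AS,\quad\max_j\|s_j\|\leqslant C_0,\quad\max_j\|w_j-\bar w\|\leqslant C_0h,
\end{equation}
then there is $\tau\in M$ such that $s'=(1-\theta)\bar s+\theta\tau$ belongs to $E$ and $\|\nabla F(s')-\bar w\|\leqslant10\sqrt{\theta h}$.
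\end{lemma}

\begin{proof}
Take an integer $A'\geqslant\max\{A+1,2/\theta\}$ and let $U=U_{A'}$. Choose $r\leqslant\theta r_0/(12A')$ such that $|U\setminus E|<(\theta/(16A'))^d|U|$ for all small $h$. By (E1), we may also require
\begin{equation}\label{eq:upper}
b(s,s+x)\leqslant\tfrac12\|x\|^2\qquad\text{for }s\in E,\ \|s\|\leqslant r,\ \|x\|\leqslant r.
\end{equation}
Let $\lambda(p)=F(p)-\ip{\bar w}{p}+h$. By \eqref{eq:window}, this convex function is nonnegative, and $\ip{\bar w}{p}\leqslant2h$ on $S$. Hence $\lambda\leqslant4h$ on $M$ and $\lambda\leqslant3A'h$ on $U$. Put $V=S\cap(-(A+1)S)$.

\emph{Step 1: moving a point into $E$.} For $p\in V$, the set $(1-\theta)p+\frac\theta8M$ is contained in $U$. By \eqref{eq:sandwich}, its volume is at least $(\theta/(16A'))^d|U|$. It therefore contains a point $p'\in E$, and convexity gives $\lambda(p')\leqslant\lambda(p)+4\theta h$.

\emph{Step 2: $\lambda(\bar s)\leqslant\lambda(p')+\theta h$ for every $p'\in E\cap U$.} We claim that $\dist(s_j,Z(p'))\to0$ as $h\to0$, uniformly over $j$, $p'$ and the windows satisfying \eqref{eq:good}. Otherwise, along a sequence of counterexamples, $s_j\to p$ and $p'\to p''\in E$. Since $F(s_j)\leqslant mh$ and $F(p')\leqslant h$, both limits minimize $F$. Then $p\in Z(p'')$, which contradicts (E2).

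Choose $p_j\in Z(p')$ with $\|p_j-s_j\|=o(1)$, and let $\bar p$ be their mean. Since $F$ is affine on $Z(p')$ and $\|w_j-\bar w\|\leqslant C_0h$,
\[
F(\bar s)\leqslant\frac1m\sum_jF(s_j)\leqslant\frac1m\sum_j\big[F(p_j)+\ip{w_j}{s_j-p_j}\big]=F(\bar p)+\ip{\bar w}{\bar s-\bar p}+o(h).
\]
That is, $\lambda(\bar s)\leqslant\lambda(\bar p)+o(h)$. Now $\lambda$ is affine and nonnegative on $Z(p')$, and $\|\bar p-p'\|\leqslant2r$. By (E3),
\[
\lambda(\bar p)-\lambda(p')\leqslant\frac{2r}{r_0}\lambda(p')\leqslant\frac{\theta h}2,
\]
which proves the step for small $h$.

\emph{Step 3: the gradient bound.} Apply Step 1 to $\bar s\in V$ and call the resulting point $s'$. For every $p\in V$, the two steps give
\[
\lambda(s')\leqslant\lambda(\bar s)+4\theta h\leqslant\lambda(p)+9\theta h.
\]
We have $F(s')\leqslant h/8$, $\|s'\|\leqslant r/2$ and $-s'\in AS$. Let $\|x\|=\sqrt{\theta h}$. For small $h$, \eqref{eq:upper} gives $-x\in S$ and
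\[
F(s'+x)\leqslant F(s'+x)+F(s'-x)\leqslant2F(s')+\|x\|^2\leqslant h.
\]
Thus $s'+x\in V$, and \eqref{eq:upper} yields $-9\theta h\leqslant\ip{\nabla F(s')-\bar w}{x}+\theta h/2$. The direction of $x$ is arbitrary.
\end{proof}

\paragraph{Many windows.}
For a finite collection of windows of equal length, $\Av$ denotes the average over all pairs, or over all windows for a quantity attached to a window. The next lemma is deterministic. It plays the role of Taylor's formula.

\begin{lemma}\label{lem:average}
For all $\Lambda\geqslant1$ and $\eta>0$ there is $m$ such that the following holds for all small $\gamma>0$. If a collection of windows of length $m$ satisfies
\begin{gather*}
\Av\ip{s}{w}\leqslant\gamma,\qquad\Av\|w\|^2\leqslant\gamma,\qquad\|\Av s\|^2\leqslant\gamma,\\
\Av\|s\|^2\leqslant\Lambda,\qquad\Av\|\bar s\|^2\leqslant\Lambda/m,\qquad\Av\|w-\bar w\|^2\leqslant m^2\gamma^2,
\end{gather*}
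then $\|\Av w-D\Av s\|\leqslant\eta\sqrt\gamma$.
\end{lemma}

\begin{proof}
Multiplying $F$ and the $w_j$ by a constant in $(0,1]$ preserves typicality and the hypotheses, and only rescales $\eta$. So we may assume $D\preccurlyeq I/2$. Fix $\delta\in(0,1/8)$ and set
\[
\theta=\delta^2,\qquad A=7d/\delta,\qquad h=8\gamma/\delta.
\]
Take $r$ from Lemma~\ref{lem:window}, small enough that
\begin{equation}\label{eq:taylor}
|b(s,s+x)-q(x)|\leqslant\delta\|x\|^2\qquad\text{for }s\in E,\ \|s\|\leqslant r,\ \|x\|\leqslant r.
\end{equation}
Then choose, in this order, $m\geqslant4\Lambda/(\delta r^2)$, $C_0^2\geqslant(m\Lambda+m^3)/\delta$, and $\gamma$ small.

Call a window \emph{good} if it satisfies \eqref{eq:good}. By Markov's inequality, the first condition fails on a fraction at most $\delta$ of the windows. The same is true of the second condition, and of the last two taken together.

For the third condition, let $N$ be the gauge of $S$, which need not be symmetric. By convexity $N(s)\leqslant1+F(s)/h+\|s\|/r$, so $\Av N(\bar s)\leqslant3$. Also $N(-\Av s)\leqslant1$, by \eqref{eq:taylor}. Choose $a_1,\dots,a_d$ in the polar body $S^\circ$ with maximal absolute determinant. By Cramer's rule, every element of $S^\circ$ is a combination of them with coefficients in $[-1,1]$. Hence
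\[
N(-s)\leqslant\sum_i|\ip{a_i}{s}|=\sum_i\big(2\ip{a_i}{s}_+-\ip{a_i}{s}\big)\leqslant2dN(s)-\sum_i\ip{a_i}{s}.
\]
Averaging gives $\Av N(-\bar s)\leqslant7d$, so the third condition also fails on a fraction at most $\delta$. The fraction $\pi$ of good windows is thus at least $1-4\delta$.

Let $\|x\|=\delta^{-1/4}\sqrt\gamma$. To a good window attach the point $s'+x$, with $s'$ given by Lemma~\ref{lem:window}. To any other window attach $(1-\theta)\bar s$. The mean of these points is $y+\theta\tau$, where $y=\pi x+(1-\theta)\Av s$ and $\tau\in M$. We bound $F(y+\theta\tau)$ from both sides, with absolute constants in $O(\cdot)$.

Since $\theta h=8\delta\gamma$, a good window has $F(s')\leqslant e+8\delta\gamma$, and
\[
F(s'+x)\leqslant e+8\delta\gamma+\ip{\bar w}{x}+10\sqrt{8\delta\gamma}\,\|x\|+q(x)+\delta\|x\|^2.
\]
For the other windows, $F((1-\theta)\bar s)\leqslant e$. By the Cauchy--Schwarz inequality, their total contribution to $\Av w$ has norm at most $\sqrt{4\delta\gamma}$. Jensen's inequality therefore gives
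\[
F(y+\theta\tau)\leqslant q(x)+\ip{\Av w}{x}+O(\gamma).
\]
In the other direction, $y/(1+\theta)$ is a convex combination of $y+\theta\tau$ and $-\tau$. By \eqref{eq:taylor} at $s=0$,
\[
F(y+\theta\tau)\geqslant(1+\theta)F\Big(\frac y{1+\theta}\Big)-\theta h\geqslant q(y)-2\delta\|y\|^2-8\delta\gamma\geqslant q(x)+\ip{D\Av s}{x}-O(\gamma).
\]
The quadratic terms cancel. As the direction of $x$ is arbitrary, $\|\Av w-D\Av s\|=O(\delta^{1/4}\sqrt\gamma)$, and it remains to take $\delta$ small.
\end{proof}

\paragraph{Back to the iterates.}
Fix $\Lambda$ and $\eta$, and take $m$ from Lemma~\ref{lem:average}. Cut the time interval $[t/2,t)$ into consecutive windows of length $m$, discarding at most $2m$ indices. By \eqref{eq:energy}, one of the $m$ possible offsets makes the mean of $\E e_j$ over the starting indices $j$ at most $C/t$. For a window starting at $j$, \eqref{eq:abel}, \eqref{eq:increment} and the orthogonality of the $\xi_i$ give
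\[
m^2\,\E\|\bar s\|^2\leqslant C\big(mt\,\E e_j+m+m^4/t^2\big).
\]
So $\E\Av\|\bar s\|^2\leqslant C/m$ for large $t$.

Applied to the whole interval, \eqref{eq:abel}, \eqref{eq:moment} and Burkholder's inequality show that $\|\Av s\|_{L^4}\leqslant C/\sqrt t$. Moreover $\E\Av\|w-\bar w\|^2\leqslant Cm^2/t^2$, because step $i$ has length at most $\gamma_i\|g_i\|$. The three remaining averages are controlled by \eqref{eq:moment}--\eqref{eq:energy}. For large $t$, none of these constants depends on $m$.

By Markov's inequality, the hypotheses of Lemma~\ref{lem:average} hold for $\gamma=\Lambda/t$ with probability at least $1-C/\Lambda$. The discarded terms have total size $O(m)$ in $L^4$. Since $\Lambda$ and $\eta$ are arbitrary,
\[
t^{-1/2}\sum_{t/2\leqslant j<t}(w_j-Ds_j)\to0\quad\text{in probability.}
\]
This sequence is bounded in $L^4$, so it converges in $L^2$. Summing over dyadic intervals, and using $\sum_{j<t}\|y_j-w_j\|_{L^2}=O(\log t)$, we obtain \eqref{eq:R}. With Section~\ref{sec:classical} and Lemma~\ref{lem:density}, this proves the main result.

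\begin{theorem}\label{thm:main}
There is a Lebesgue null set, depending only on $f$ and $K$, such that the following holds for every $v$ outside it. Under (a)--(c), with $\gamma_t=c/(t+t_0)$ and $c\mu>1/2$,
\[
t\,\E\|w_t-w^\ast-\zeta_t\|^2\to0.
\]
\end{theorem}

\section{Averaging schemes}\label{sec:averaging}

We return to the original coordinates and assume (d). For $k\geqslant0$, let
\[
\bar w_T=\sum_{t=0}^{T-1}(t+1)^kw_t\Big/\sum_{t=0}^{T-1}(t+1)^k,
\]
and define $\bar\zeta_T$ likewise. By Theorem~\ref{thm:main} and Minkowski's inequality, $\bar w_T-w^\ast-\bar\zeta_T$ is $o(T^{-1/2})$ in $L^2$. What remains is a linear computation.

Work in an orthonormal eigenbasis of $D$. For an eigenvalue $D_i>0$, put $\kappa_i=c/D_i\geqslant c\mu$. In coordinate $i$, the coefficient of $-\xi_j$ in $\zeta_t$ is $(1+o(1))\frac ct(j/t)^{\kappa_i-1}$ as $j\to\infty$, uniformly in $t\geqslant j$. For fixed $j$ it is $O(t^{-\kappa_i})$. Hence, up to $o(T^{-1/2})$ in $L^2$,
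\[
(\bar\zeta_T)_i=-\frac1T\sum_{j=1}^{T}G_i(j/T)\,(\xi_j)_i,\qquad G_i(x)=c(k+1)\,x^{\kappa_i-1}\int_x^1u^{k-\kappa_i}\,du.
\]
Direct integration gives $\int_0^1G_i^2=D_i^2\rho_k(\kappa_i)$, where
\[
\rho_k(\kappa)=\frac{(k+1)^2}{2k+1}\cdot\frac{2\kappa^2}{(2\kappa-1)(\kappa+k)}.
\]
Set $G_i=0$ if $D_i=0$. By (b), the convergence in (d) holds in $L^1$. Also $\max_jG_i(j/T)^2=o(T)$, which gives Lyapunov's condition. The martingale central limit theorem now yields the following.

\begin{corollary}\label{cor:clt}
In the setting of Theorem~\ref{thm:main}, assume (d). Then $\sqrt T(\bar w_T-w^\ast)$ converges in law to a centered Gaussian vector with covariances $\Sigma_{ij}\int_0^1G_iG_j$, and
\[
T\,\E\|\bar w_T-w^\ast\|^2\to\sum_{i:D_i>0}\rho_k(\kappa_i)D_i^2\Sigma_{ii}\ \leqslant\ \bar\rho\,\tr(D\Sigma D),\qquad\bar\rho=\sup_{\kappa\geqslant c\mu}\rho_k(\kappa).
\]
\end{corollary}

The factor $\bar\rho$ depends only on $k$ and $c\mu$:
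\begin{itemize}
\item[--] Uniform weights give $\bar\rho=1+1/(2c\mu-1)$. Increasing $c$ brings the error arbitrarily close to the benchmark.
\item[--] Weights $t+1$ give $\bar\rho=4/3$ whenever $c\mu\geqslant1$. This covers both step sizes used in \cite{lsb}.
\item[--] Weights $(t+1)^2$ give $\bar\rho=9/5$ whenever $c\mu\geqslant1$.
\end{itemize}

Function values need one more step, because a displacement of order $1/T$ across a kink costs order $1/T$. Fix $\varepsilon>0$. Restart \eqref{eq:update} at $\bar w_T$ for $\lceil\varepsilon T\rceil$ iterations with constant step $\varepsilon/T$, still under (a) and (b). Let $\hat w_T$ be the uniform average of the points queried in this run. For any square-integrable $\mathcal F_T$-measurable $u\in K$, the standard telescoping bound reads
\begin{equation}\label{eq:polish}
\E\big[f_v(\hat w_T)-f_v(u)\big]\leqslant\frac{\E\|\bar w_T-u\|^2}{2\varepsilon^2}+\frac{\varepsilon B^2}{2T}.
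\end{equation}
To choose $u$, note the following consequence of \eqref{eq:alex}. As $\sigma\to0$,
\begin{equation}\label{eq:approxsub}
\text{if $\|x\|=O(\sigma)$ and $u$ is an $o(\sigma^2)$-subgradient of $F$ at $v+x$, then }u=w^\ast+Dx+o(\sigma).
\end{equation}
This is obtained by testing the subgradient inequality at distance $\eta\sigma$ from $v+x$, and then letting $\eta\to0$.

Take $x=D^+\bar\zeta_T$ and a measurable $u\in\partial F(v+x)$. Then $u=w^\ast+\bar\zeta_T+o(\|x\|)$, and Fenchel's equality gives $f_v(u)-f_v(w^\ast)=\frac12\ip{x}{Dx}+o(\|x\|^2)$. By (c), the two remainders are bounded globally by multiples of $\|x\|$ and $\|x\|^2$. The argument for \eqref{eq:moment}, applied to \eqref{eq:linear}, shows that $\sqrt Tx$ is bounded in $L^4$. We may therefore take expectations, and \eqref{eq:polish} gives the next bound.

\begin{corollary}
In the setting of Corollary~\ref{cor:clt},
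\[
\limsup_{T\to\infty}\ T\,\E\big[f_v(\hat w_T)-f_v(w^\ast)\big]\leqslant\tfrac12\bar\rho\tr(D\Sigma)+\tfrac12\varepsilon B^2.
\]
\end{corollary}

For a smooth problem with Hessian $H$, the quantity $\frac12\tr(D\Sigma)$ is the Polyak--Ruppert constant $\frac12\tr(H^{-1}\Sigma)$.

\section{Larger step sizes}\label{sec:large}

Since a large $c$ is beneficial, one might try to let $t\gamma_t$ tend to infinity. Call a schedule \emph{regular and long} if $\gamma_t$ decreases to $0$ and $t\gamma_t$ increases to $\infty$. This includes $t^{-\alpha}$ for $0<\alpha<1$. No such schedule preserves the rate in the generality of Theorem~\ref{thm:main}, even with a generic tilt.

\begin{theorem}\label{thm:large}
Fix a regular and long schedule, $k\geqslant0$, and a positive sequence $\varepsilon_T\to0$. There is a function $f$ on $K=\R$, with $1/2\leqslant f''\leqslant3/2$, such that the following holds. If $w_0=0$ and $g_t=f_v'(w_{t-1})+\xi_t$ with independent standard Gaussian $\xi_t$, then for almost every $v$
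\[
\limsup_{T\to\infty}\frac{\E(\bar w_T-w^\ast)^2}{\varepsilon_T\gamma_T}=\infty.
\]
In particular, for $\varepsilon_T=1/(T\gamma_T)$, neither the mean squared error nor the expected excess value is $O(1/T)$.
\end{theorem}

\begin{proof}
Let
\[
f'(w)=w+\sum_{n\geqslant1}\beta_nr_n\cos(w/r_n),\qquad\beta_n=2^{-2^n},\qquad r_n=\sqrt{\gamma_{T_n}}.
\]
Then $|f''-1|\leqslant1/2$ and $\sum_{i>n}\beta_i\leqslant2\beta_n^2$. The times $T_n$ are chosen recursively. With $L_n=1+\sum_{i<n}\beta_i/r_i$, take $T=T_n\geqslant2$ larger than the previous times and such that
\begin{equation}\label{eq:choice}
\frac1{\sqrt T}+\frac{L_n}T\sum_{t\leqslant T}\gamma_t\leqslant\beta_n^2\sqrt{\gamma_T},\qquad\varepsilon_T\leqslant\beta_n^3.
\end{equation}
This is possible because $T\gamma_T\to\infty$, $\sum_{t\leqslant T}\gamma_t=o(\sum_{t\leqslant T}\sqrt{\gamma_t})$, and $\sum_{t\leqslant T}\sqrt{\gamma_t}\leqslant2T\sqrt{\gamma_T}$.

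Fix $v$, and drop the index $n$. The constants below may depend on $v$, but not on $n$. Let $u_t=w_t-w^\ast$. Since $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, a nonnegative sequence satisfying $x_t\leqslant(1-\gamma_t/2)x_{t-1}+\gamma_t^{1+\alpha}$ for large $t$ is $O(\gamma_t^\alpha)$, by induction. In particular $\E u_t^2\leqslant C\gamma_t$.

Let $H=1-\sum_{i<n}\beta_i\sin(w^\ast/r_i)\in[1/2,3/2]$. Then
\[
f_v'(w^\ast+u)=Hu+\beta r\Big[\cos\frac{w^\ast+u}r-\cos\frac{w^\ast}r\Big]+O(Lu^2+\beta^2|u|).
\]
Define $\tilde u_0=0$ and $\tilde u_t=(1-\gamma_tH)\tilde u_{t-1}-\gamma_t\xi_t$. Subtracting the two recursions gives $\E|u_t-\tilde u_t|\leqslant C(\beta\sqrt{\gamma_t}+L\gamma_t)$. The variable $\tilde u_t$ is centered Gaussian, and by induction its variance $V_t$ is at least $\min\{\gamma_1,1/3\}\gamma_t$ for $t\geqslant1$. Hence
\begin{equation}\label{eq:bias}
\E f_v'(w_{t-1})=H\,\E u_{t-1}-\beta r\cos(w^\ast/r)\big(1-e^{-V_{t-1}/(2r^2)}\big)+O(\beta^2\sqrt{\gamma_t}+L\gamma_t).
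\end{equation}
For $2\leqslant t\leqslant T$, the factor $1-e^{-V_{t-1}/(2r^2)}$ is bounded below by a positive constant.

Let $a_t=t^k/\sum_{j\leqslant T}j^k\leqslant C/T$. We have $0\leqslant a_{t+1}/\gamma_{t+1}-a_t/\gamma_t\leqslant Ca_t/(t\gamma_t)$, so summation by parts gives
\[
\Big|\sum_{t\leqslant T}a_t\E f_v'(w_{t-1})\Big|=\Big|\sum_{t\leqslant T}\frac{a_t}{\gamma_t}\E(u_{t-1}-u_t)\Big|\leqslant\frac CT\Big(\frac1{\sqrt{\gamma_T}}+\sum_{t\leqslant T}\frac1{t\sqrt{\gamma_t}}\Big)\leqslant\frac C{\sqrt T}.
\]
Averaging \eqref{eq:bias} with the weights $a_t$ and using \eqref{eq:choice}, we get
\[
|\E\bar w_{T_n}-w^\ast|\geqslant\beta_nr_n\big(C^{-1}|\cos(w^\ast/r_n)|-C\beta_n\big).
\]
By the Riemann--Lebesgue lemma, the integral of $\cos^2(w/r_n)$ over a set of finite measure tends to half of that measure. So the set of $w$ with $\cos(w/r_n)\to0$ is null. The map $v\mapsto w^\ast$ is bi-Lipschitz. Thus, for almost every $v$, the ratio in the theorem is at least a constant times $1/\beta_n$ for infinitely many $n$.
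\end{proof}

\section{Discussion}

\begin{itemize}
\item[--] The closest earlier result is due to Davis, Drusvyatskiy and Jiang~\cite{ddj}, following work of Duchi and Ruan~\cite{dr} on constrained problems. They prove that averaging with steps $t^{-\alpha}$ is asymptotically normal and efficient when the solution lies on a smooth active manifold and further regularity conditions hold. Such manifolds exist for almost every tilt of a semialgebraic problem~\cite{dil}, and we take the idea of generic tilts from this line of work. Theorem~\ref{thm:main} replaces this structure by convexity. Theorem~\ref{thm:large} shows that their step sizes cannot then be kept.

\item[--] A convex problem may have no $C^2$ active manifold for any tilt. In one dimension, let $F''$ be the indicator of a periodic set such that both the set and its complement have positive measure in every interval. Then $f$ is strongly convex, has no kink, and is not $C^2$ on any interval. Theorem~\ref{thm:main} still applies.

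\item[--] For differentiable mean fields, asymptotic normality goes back to \cite{chung,sacks,fabian}, and efficiency of averaging to \cite{ruppert,pj}. Non-asymptotic versions are given in \cite{bm}. Weighted means were studied by Dippon and Renz~\cite{dippon}, and we claim no novelty for the linear computation of Section~\ref{sec:averaging}. The bias behind Theorem~\ref{thm:large} is the reason that \cite{pj} assumes a rate in the Taylor remainder. Its effect on Gaussian approximation for smooth problems is quantified in \cite{bns}.

\item[--] The $O(1/t)$ bounds of \cite{lsb,rss,sz} are worst-case statements, as are the sharp constants of \cite{zzx}. Variance-reduced methods with instance-dependent guarantees appear in \cite{frostig,jp}, under smoothness. Corollary~\ref{cor:clt} shows that the simple scheme of \cite{lsb} is already within $4/3$ of the efficiency bound on almost every non-smooth instance.

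\item[--] The sets $M(v,h)$ are a version of Macbeath regions, and \eqref{eq:compare} adapts their classical overlap property~\cite{elr}. Covering arguments for sections of convex functions are also used for the Monge--Amp\`ere equation~\cite{cg}, under a doubling condition that is not available here. Averaging over short time windows is a standard device in stochastic approximation~\cite{ky}.

\item[--] Our results are asymptotic and finite-dimensional, and they require $c>1/(2\mu)$. They do not predict the ranking of averaging schemes after a few passes through the data. The exceptional set can also contain the untilted problem: for $f(w)=w^2/2$ on $[0,\infty)$, the expansion \eqref{eq:alex} fails at $v=0$. A random tilt with a density, however small, avoids this set almost surely. We do not know how the time needed to reach the Gaussian regime depends on the size of that tilt.
\end{itemize}

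\appendix

\section{Noise covariance and efficiency bound}\label{sec:noise}

We prove the two claims of Section~\ref{sec:example}, under \eqref{eq:alex} and (a)--(c). In this appendix, $\partial f$ is the subdifferential of $f=\E\ell(z,\cdot)$ on $\R^d$. We use the interchange formula $\partial f(w)=\E\,\partial\ell(z,w)$, where the right side is the set of means of integrable selections~\cite{rw}.

\paragraph{Condition (d).}
The function $b(v,\cdot)$ vanishes on the convex set $Z(v)$, which contains $v$ and $\partial f(w^\ast)$. By \eqref{eq:alex}, $D(p-v)=0$ for every $p\in Z(v)$. So $P$ is constant on $\partial f(w^\ast)$.

For $u$ in the range of $D$, the sum of the directional derivatives of $\ell(z,\cdot)$ at $w^\ast$ along $u$ and $-u$ is nonnegative. Its mean is the same sum for $f$, which is zero. Applying this to a basis of the range shows that $P$ is constant on $\partial\ell(z,w^\ast)$ for almost every $z$. By upper semicontinuity of the subdifferential, $P\ell'(z,w)\to P\ell'(z,w^\ast)$ as $w\to w^\ast$. By dominated convergence, the covariance of $P\ell'(z,w)$ is continuous at $w^\ast$. Since $w_t\to w^\ast$ in probability, (d) follows.

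\paragraph{The efficiency bound.}
Multiply the law of $z$ by $1+\sigma\psi(z)$, where $\psi$ is bounded with mean zero and $\sigma>0$ is small. Let $f^\sigma$ be the resulting tilted objective and $w^\sigma$ a minimizer on $K$. By optimality of $w^\ast$, there is a selection $a(z)\in\partial\ell(z,w^\ast)$ with $\ip{\E a-v}{w-w^\ast}\geqslant0$ on $K$. The remainder $\ell(z,w)-\ell(z,w^\ast)-\ip{a(z)}{w-w^\ast}$ is nonnegative, and its mean is at most $\Delta(w)=f_v(w)-f_v(w^\ast)$. With $x=-\sigma\E(\psi a)$, we therefore have on $K$
\[
f^\sigma(w)-f^\sigma(w^\ast)=\Delta(w)-\ip{x}{w-w^\ast}+O(\sigma)\Delta(w).
\]
By quadratic growth, $\Delta=O(\sigma^2)$ both at $w^\sigma$ and at the minimizers of $f_{v+x}$. Hence $w^\sigma$ minimizes $f_{v+x}$ up to $O(\sigma^3)$. Equivalently, it is an $O(\sigma^3)$-subgradient of $F$ at $v+x$. Since $Da(z)=D\ell'(z,w^\ast)$ almost surely, \eqref{eq:approxsub} gives
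\[
w^\sigma=w^\ast-\sigma\,\E\big[\psi(z)D\ell'(z,w^\ast)\big]+o(\sigma).
\]
The minimizer is thus differentiable along these paths. Their scores $\psi$ form a linear space that is dense among centered square-integrable functions. The efficient influence function is $-D\ell'(z,w^\ast)$ minus its mean, and its covariance is $D\Sigma D$. By the convolution and local asymptotic minimax theorems \cite[Theorems 25.20 and 25.21]{vdv}, the limit law of any regular estimator has covariance at least $D\Sigma D$, and no estimator has local asymptotic minimax quadratic risk below $\tr(D\Sigma D)$.

\end{document}
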